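# How much the spatial mean of a synchronized network misses

Claude

*Autonomous unpublished manuscript*

## Abstract

Large populations of cells are usually observed through their average. We ask how much Shannon information about a common stimulus is lost when a recording of every cell is replaced by the spatial mean. We study balanced diffusive networks of identical noisy units that start in synchrony. The units have either a smooth Lipschitz nonlinearity or FitzHugh–Nagumo dynamics. In the latter case, the recording stops if the mean leaves a fixed bounded range.

We prove that, when the spectral gap of the network exceeds the largest slope of the nonlinearity, the loss per unit time is bounded independently of the number of units, the wiring, the duration and the stimulus. For non-affine scalar units, with inputs allowed to react to the mean, this threshold is exact: below it, no bound holds for all networks. For FitzHugh–Nagumo units, the threshold lies in an explicit interval. We also compute the leading term of the loss in large, strongly coupled networks whose stimulus has a white-noise component.

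## Author Summary

An electrode that averages over a million cells discards all but one of a million signals. If the cells are identical and linear, the discarded signals reveal nothing further about a shared input. If the cells are nonlinear, their differences act on the average and can be mistaken for that input. We show, for a class of model neurons, that coupling strong enough to guarantee synchronization limits this confusion to a fixed number of bits per second, however large the population. With weaker coupling and an input that reacts to the average, the confusion can be arbitrarily large, even while the cells look almost perfectly synchronized.

## Introduction

Averaging is the usual remedy for noise, but it does not commute with nonlinear dynamics. Tabareau, Slotine and Pham [1] showed how synchronization repairs this defect. The spatial mean of a balanced network obeys the equation of a single unit, up to a noise of size $\sigma/\sqrt n$ and an error $\varepsilon$ controlled by the distances between units. Their article ends by asking what ensemble measurements convey, and whether their interpretation presupposes synchronization.

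In this article we turn that remark into a comparison between two observers. One records every unit, and the other records only the mean. *How much more does the first learn about the stimulus?*

The estimates of [1] do not decide this. The first observer can compute $\varepsilon$ and subtract it, while the second cannot distinguish it from the input. At fixed coupling, $\varepsilon$ does not vanish as $n$ grows, so it dominates the noise $\sigma/\sqrt n$ that limits the first observer. What matters is the unpredictable part of $\varepsilon$. This must be estimated on networks that may have no mean-field limit, and over times in which the mean drifts far from its noise-free trajectory.

For the models described below, we show that the answer is governed by the contraction condition used to prove synchronization without noise [2,3]. Under this condition the loss rate is bounded uniformly in $n$. When it fails, by a margin that is zero for scalar units, suitable networks and feedback inputs make the loss rate arbitrarily large.

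## Results

### General analytical result

Consider $n\ge2$ units with potentials $v_i$ and recovery variables $w_i$,

$$
\begin{aligned}
dv_i&=\Big(f(v_i)-\alpha w_i+\sum_{j\ne i}K_{ji}(v_j-v_i)\Big)dt+dU+\sigma\,dW_i,\\
dw_i&=(\alpha v_i-\beta w_i)\,dt .
\end{aligned}\tag{1}
$$

Here $\alpha\ge0$, $\beta>0$, $\sigma>0$, the $W_i$ are independent Brownian motions, and $U$ is a common input. The choice $\alpha=0$ gives scalar units. Write $m=\frac1n\sum_iv_i$ for the spatial mean, $(Lv)_i=\sum_jK_{ji}(v_i-v_j)$ for the Laplacian, and $P$ for the orthogonal projection onto $\mathcal V=\{x\in\mathbb R^n:\sum_ix_i=0\}$.

We use four hypotheses. They concern the network, the units, the experiment and the strength of the coupling.

**(H1)** The weights are nonnegative and balanced: $\sum_jK_{ji}=\sum_jK_{ij}$ for every $i$. The spectral gap is at least $k>0$, meaning that $x^TLx\ge k|x|^2$ on $\mathcal V$.

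**(H2)** The nonlinearity $f$ and the recording range $J$ are of one of two types.

- **(a)** $f$ is $C^3$, with $f',f'',f'''$ bounded, and $J=\mathbb R$.
- **(b)** $f(v)=c(v-v^3/3)$ with $c>0$, and $J=(-M,M)$ for an arbitrary fixed $M>0$.

We put $\mu=\sup f'$.

**(H3)** All units start from the same deterministic state, with $m_0\in J$. The stimulus $S=(S_0,B)$ is independent of $W$. It consists of a random element $S_0$ of a Polish space and an independent Brownian motion $B$. The input is

$$dU=u(t,S_0,m)\,dt+\sigma_0\,dB,\qquad \sigma_0\ge0 .$$

The measurable function $u$ may depend on the path of $m$ up to time $t$, which we call *feedback*. For each value of $S_0$, it is integrable in $t$, and Lipschitz in the $\bar J$-valued path $m$ for the uniform norm, uniformly in $t$. The recording ends at $\tau$, the smaller of a fixed time $T$ and the exit time of $m$ from $J$.

**(H4)** The contraction condition $k>\mu$ holds.

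Let $X$ be the trajectory of the whole network stopped at $\tau$. From now on $m$ is also stopped at $\tau$. The *loss* is the conditional mutual information, in nats,

$$\Delta=I(S;X\mid m).$$

It equals $I(S;X)-I(S;m)$ whenever $I(S;m)$ is finite. We also define the transverse noise $\omega=PW$ and its *leak* into the mean,

$$R=I(\omega;m\mid S).$$

**Theorem 1.** *Under (H1)–(H4),*

$$\Delta\le R\le\Lambda T,$$

*where $\Lambda$ depends only on $f,\alpha,\beta,k$ and, in case (b), on $\sigma$ and $M$. In case (a), $\Lambda$ is independent of $\sigma$ and is $O(1/k)$ as $k\to\infty$.*

Nothing is assumed about the stability of the synchronized motion. The network may be sparse or directed. For instance, the theorem covers expanders of bounded degree with large enough weights independent of $n$.

To see the scale of this bound, take case (a) with $\sigma_0=0$ and no feedback. Then $X$ is equivalent to the pair $(\omega,\;U+\frac\sigma n\sum_iW_i)$, so $I(S;X)$ depends on neither $f$ nor the network. If $u$ is a standard Brownian path, its Karhunen–Loève expansion gives

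$$I(S;X)=\tfrac12\log\cosh(\sqrt n\,T/\sigma)\sim \frac{\sqrt n\,T}{2\sigma}\qquad(n\to\infty).$$

The mean retains all but $\Lambda T$ of this amount.

### The role of the contraction condition

Put $\beta_*=\min(\beta,\alpha^2/\beta)$.

**Theorem 2.** *Assume (H2), with $f$ not affine, and let $0<k<\mu-\beta_*$. For every $\Lambda>1$, there are a symmetric network satisfying (H1) and an experiment satisfying (H3) such that*

$$\Delta>\Lambda T .$$

*The experiment uses feedback, a finite-dimensional Gaussian $S_0$, and $\sigma_0=0$. Moreover, with probability at least $1-1/\Lambda$, every potential stays within $1/\Lambda$ of the mean throughout the recording.*

For scalar units $\beta_*=0$, so Theorems 1 and 2 place the threshold exactly at $k=\mu$.

The theorems also separate two meanings of synchronization. In Theorem 2 the units are arbitrarily close to each other, yet the loss is large. In Theorem 1(a) the noise may spread them arbitrarily far apart, yet the loss stays bounded.

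### Strongly coupled networks

Define

$$
\Gamma=\int_0^\infty e^{-tL}Pe^{-tL^T}dt,\qquad
A=\frac{\sigma^2\operatorname{tr}\Gamma^2}{4n}\;\mathbb E\!\int_0^\tau f''(m_t)^2dt,\qquad
\theta=\frac{\sigma^2}{\sigma^2+n\sigma_0^2}.
$$

**Theorem 3.** *There are $k_0$ and $C$, depending only on $f,\alpha,\beta,\sigma$ and $J$, such that under (H1)–(H3), for $k\ge k_0$ and $T\ge1$,*

$$|R-A|\le CTk^{-5/2}$$

*and*

$$(1-\theta)A-CTk^{-5/2}\le\Delta\le A+CTk^{-5/2}.$$

We always have $A=O(T/k^2)$. For any fixed $\sigma_0>0$, $\theta$ tends to zero as $n$ grows. The two bounds on $\Delta$ then have the same main term, with or without feedback.

For a symmetric network with nonzero Laplacian eigenvalues $\lambda_2,\dots,\lambda_n$,

$$A=\frac{\sigma^2}{16}\Big(\frac1n\sum_{j\ge2}\lambda_j^{-2}\Big)\,\mathbb E\!\int_0^\tau f''(m_t)^2dt .\tag{2}$$

Thus the loss is of second order in $1/k$, whereas the bound on $\varepsilon$ in [1] is of first order.

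### Networks of noisy FitzHugh–Nagumo oscillators

The FitzHugh–Nagumo (FN) unit of [1] is

$$\dot v=c(v-v^3/3+w+I),\qquad \dot w=-(v-a+bw)/c .$$

Taking $-c(w-a/b)$ as the recovery variable gives (1) in case (b), with $\alpha=1$, $\beta=b/c$, $\mu=c$ and $u=c(I+a/b)$.

For the values $b=0.2$ and $c=30$ used there, the supremum of $\Delta/T$ over networks and experiments is finite for $k>30$ and infinite for $k<30-1/150$. For the all-to-all network with weights $k/n$, formula (2) becomes

$$A=\Big(1-\frac1n\Big)\frac{c^2\sigma^2}{4k^2}\,\mathbb E\!\int_0^\tau m_t^2\,dt .$$

### Some extensions

**Simulating the population from its mean.** Insert the recorded path $m$ and a fresh noise $\tilde\omega$ into equation (3) below. This produces a synthetic recording $\tilde X$ of all the units, without any knowledge of the input. For each deterministic $S_0$, with $\sigma_0=0$, the relative entropy of $(m,\omega)$ with respect to $(m,\tilde\omega)$ is $R$. By Pinsker's inequality, the laws of $X$ and $\tilde X$ differ in total variation by at most $\sqrt{R/2}$. In the setting of Theorem 3 this is $O(\sqrt T/k)$, uniformly in $n$ and in the input. Any decision rule based on all the units can therefore be imitated from the mean, with error probabilities changed by at most this amount.

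**Units of any dimension.** Theorem 1(a) also holds for the $d$-dimensional network of [1], with noise on every coordinate and balanced matrix weights. Assume that $\mathbf f(\cdot,t)$ is Lipschitz uniformly in $t$, that

$$(x-x')\cdot(\mathbf f(x,t)-\mathbf f(x',t))\le\mu|x-x'|^2,$$

and that the block Laplacian satisfies the inequality in (H1) with $k>\mu$. The proof is the same, with $z$ omitted and $\gamma_0=\gamma$. Applying (F2) to each coordinate replaces $\kappa_0$ by $\sqrt d\,\kappa_0$.

## Discussion

Protection from noise has mostly been measured by distances between trajectories [1] or by the regularity of a rhythm [4,5]. Our criterion is closest to that of McDonnell, Amblard and Stocks [6], who study the information lost by summing the outputs of noisy sensors. Their case studies concern memoryless sensors that do not interact. To our knowledge, neither a size-independent bound nor a coupling threshold for this loss was known for nonlinear dynamical networks.

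The proofs draw on two other lines of work. In coarse-graining, Legoll and Lelièvre [7] use functional inequalities to convert entropy into a bound on an error in the drift. Hartmann, Neureither and Sharma [8] extend this approach to non-reversible diffusions and to path space. They compare a reduced variable with a Markov approximation, under assumptions on a conditional invariant measure. Our comparison keeps the whole history of the mean and needs no invariant measure.

In the theory of propagation of chaos, entropy bounds independent of $n$ are known for mean-field systems [9]. There the reference law is a product measure. On graphs of bounded degree, the entropy with respect to that law can be of order $n$ [10]. We use instead a second copy of the network, driven by the recorded mean.

We borrow from these works the idea of bounding an entropy in terms of itself. The transfer of Gaussian transport inequalities through a contracting equation is also known [11]. Used directly, these ideas require $k-\mu$ to exceed a Lipschitz constant of the nonlinearity. We reach the threshold $k=\mu$ by treating recent and old noise separately.

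Several questions remain open. We do not treat $\mu-\beta_*\le k\le\mu$, unknown initial states, or non-identical units. Theorem 2 is a worst-case statement, proved with clustered networks and recordings of length proportional to $\log n$. It does not say that every weakly coupled network has a large loss, and we do not know the threshold when feedback is forbidden.

## Methods

### Preliminaries

For $x\in\mathbb R^n$, let $|x|$ be the Euclidean norm, $\langle x\rangle=\frac1n\sum_ix_i$, and $\|x\|_p=\langle|x_i|^p\rangle^{1/p}$. Functions and products act coordinatewise. The norm of $L^2(0,T)$ is written $\|\cdot\|$. For a process $\xi$, put $[\![\xi]\!]^2=\mathbb E\|\xi\|^2$.

Set $\sigma_n=\sigma/\sqrt n$ and $\bar W=n^{-1/2}\sum_iW_i$. Then $\bar W$ and $\omega$ are independent standard Brownian motions, in $\mathbb R$ and in $\mathcal V$. By (H1), up to time $\tau$ the deviations $y=Pv$ and $z=Pw$ satisfy

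$$dy=\big(Pf(m+y)-Ly-\alpha z\big)dt+\sigma\,d\omega,\qquad dz=(\alpha y-\beta z)\,dt,\qquad y_0=z_0=0,\tag{3}$$

and the mean satisfies

$$dm=\big(f(m)-\alpha\langle w\rangle+\varepsilon(m,y)\big)dt+dU+\sigma_n\,d\bar W,\qquad \varepsilon(m,y)=\langle f(m+y)\rangle-f(m).\tag{4}$$

Note that $\langle w\rangle$ is determined by the past of $m$, and that the input does not appear in (3).

Equation (3) is an ordinary differential equation for $(y-\sigma\omega,z)$. Since $f'\le\mu$, it has a unique solution on $[0,T]$ for any continuous paths $m$ and $\omega$. The solution depends causally and continuously on these paths. We use it to define $y$ and $z$ after $\tau$, and for noises other than the actual one.

Call a function $F$ of a Brownian path *$\kappa$-Lipschitz* if $|F(\omega+\int_0^\cdot h)-F(\omega)|\le\kappa\|h\|$ for all $h$. We use three published facts.

**(F1) Information in white noise** [12; 13, Chapters 7 and 16]. Let $B'$ be a Brownian motion independent of $\zeta$. Let $Y$ be a strong solution of $dY=a_t(\zeta,Y)dt+dB'$ with $Y_0=0$, where $a$ is causal in $Y$ and $[\![a]\!]<\infty$. Then

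$$I(\zeta;Y)=\tfrac12\,\mathbb E\int_0^T\big|a_t-\mathbb E(a_t\mid Y_{[0,t]})\big|^2dt .$$

The entropy of the law of $Y$ relative to Wiener measure is at most $\frac12[\![a]\!]^2$.

**(F2) Gaussian Poincaré inequality** [14]. A $\kappa$-Lipschitz function has variance at most $\kappa^2$ under Wiener measure. A square-integrable, continuously differentiable $F$ satisfies $\operatorname{Var}F\le\mathbb E\|DF\|^2$, where $\|DF\|$ is its largest derivative along shifts with $\|h\|=1$.

**(F3) Talagrand's inequality** [15,16]. A law with entropy $H$ relative to Wiener measure can be coupled with that measure so that the two paths differ by $\int_0^\cdot h$, with $\mathbb E\|h\|^2\le2H$.

Apply (F3) to the conditional law of $\omega$ given a random element $\zeta$, and use Minkowski's inequality. If $F(\zeta,\cdot)$ is $\kappa$-Lipschitz for every $\zeta$, and $\tilde\omega$ is a Brownian motion independent of $\zeta$, we obtain

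$$\Big|\big(\mathbb EF(\zeta,\omega)^2\big)^{1/2}-\big(\mathbb EF(\zeta,\tilde\omega)^2\big)^{1/2}\Big|\le\kappa\sqrt{2I(\omega;\zeta)} .\tag{5}$$

### Three lemmas

The first lemma replaces the assumption of bounded trajectories made in [1]. Let

$$Z_t=\sigma\int_0^te^{-(t-s)L}d\omega_s .$$

**Lemma 1.** *Assume (H1) and (H2). Let $m$ be any continuous $\bar J$-valued process, adapted to a filtration in which $\omega$ is a Brownian motion. The following bounds hold with constants independent of $n,L,k,m$ and $t$.*

1. *In case (b), $\mathbb E\langle y_t^p+z_t^p\rangle\le C_p$ for every even $p\ge2$. There is a constant $M'$ such that $\mathbb P(\|y_t\|_4>M')\le Cn^{-4}$.*
2. *In both cases, for $k$ large enough and $p\le24$,*
$$(\mathbb E\|Z_t\|_p^p)^{1/p}\le Ck^{-1/2},\qquad (\mathbb E\|y_t-Z_t\|_p^p)^{1/p}\le Ck^{-1}.$$

*Proof.* Let $p$ be even. Convexity gives $py_i^{p-1}(y_i-y_j)\ge y_i^p-y_j^p$, so $\langle y^{p-1}Ly\rangle\ge0$ by balance.

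For odd $r$ we have $|x^r-x'^r|\ge2^{1-r}|x-x'|^r$. Hence, with $v=m+y$,

$$
\begin{aligned}
\langle y^{p-1}P(v^3)\rangle&=\frac1{2n^2}\sum_{i,j}(y_i^{p-1}-y_j^{p-1})(v_i^3-v_j^3)\\
&\ge\frac{2^{-p-1}}{n^2}\sum_{i,j}|y_i-y_j|^{p+2}\ \ge\ 2^{-p-1}\langle y^{p+2}\rangle .
\end{aligned}
$$

The last step is Jensen's inequality in $j$. For $\Psi=\langle y^p+z^p\rangle$, Itô's formula and Young's inequality now give

$$d\Psi\le(C-\beta\Psi)\,dt+dN,\qquad d[N]\le\frac{p^2\sigma^2}{n}\langle y^{2p-2}\rangle\,dt,$$

where $N$ is a local martingale. Localization yields the moment bounds.

For $p=4$ we have $\Psi_t\le C/\beta+\int_0^te^{-\beta(t-s)}dN_s$. By the Burkholder–Davis–Gundy inequality and the moment bounds, the eighth moment of this integral is at most $Cn^{-4}$. Markov's inequality completes part 1.

For part 2, the matrix $e^{-tL}$ is doubly stochastic. Thus $e^{-tL}P$ has norm at most $2$ on $\ell^1$ and $\ell^\infty$, and at most $e^{-kt}$ on $\ell^2$. Riesz–Thorin interpolation gives

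$$\|e^{-tL}P\|_{p\to p}\le2\exp\big(-2kt\min(1/p,\,1-1/p)\big).\tag{6}$$

Each coordinate of $Z_t$ is a centred Gaussian of variance at most $\sigma^2/(2k)$, which gives the first bound. For the second it suffices to take $p=24$ in

$$y_t-Z_t=\int_0^te^{-(t-s)L}P\big(f(m_s+y_s)-f(m_s)-\alpha z_s\big)ds .$$

In case (b), apply (6) and part 1. In case (a), put $Y_*=\sup_{t\le T}(\mathbb E\|y_t\|_p^p)^{1/p}$, which is finite. The corresponding norm of $z$ is at most $\alpha Y_*/\beta$, so that of the integral is at most $CY_*/k$. Hence $Y_*\le Ck^{-1/2}+CY_*/k$, and the claim follows for large $k$. ∎

In case (a), Gronwall's lemma bounds all moments of $y$ for fixed $n,L,T$, uniformly in $m$ and without any condition on $k$. In both cases, therefore, the process

$$\xi_t=\mathbf 1_{t<\tau}\,\varepsilon(m_t,y_t)/\sigma_n$$

satisfies $[\![\xi]\!]<\infty$.

**Lemma 2.** *Assume (H1)–(H3), and put $\hat\xi_t=\mathbb E(\xi_t\mid S,m_{[0,t]})$. For any causal functional $g$ of $m$,*

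$$2R=[\![\xi-\hat\xi]\!]^2,\qquad \Delta=R-I(\omega;m),\qquad 2I(\omega;m)\le\theta\,[\![\xi-g]\!]^2 .$$

*Proof.* Let $Y=\bar W+\int_0^\cdot\xi$. Given $S$, equation (4) shows that $m$ and the path $Y$ stopped at $\tau$ determine each other causally. The Brownian increments of $Y$ after $\tau$ are independent of $(S,\omega,m)$. So $R=I(\omega;Y\mid S)$, and (F1), applied conditionally on $S$, gives the first identity.

Since $\omega$ and $S$ are independent, the chain rule gives

$$R=I(\omega;(S,m))=I(\omega;m)+I(\omega;S\mid m).$$

By (3), $X$ is equivalent to the pair formed by $m$ and the path $\omega$ stopped at $\tau$. The later increments of $\omega$ are independent of $(S,X)$. Hence $I(\omega;S\mid m)=\Delta$.

Finally, condition on $S_0$ only. The two white noises in (4) combine into one Brownian motion,

$$B'=(\sigma_0B+\sigma_n\bar W)/(\sigma_0^2+\sigma_n^2)^{1/2}.$$

The first argument then applies to $B'+\sqrt\theta\int_0^\cdot\xi$. Since conditional expectation minimizes mean square error,

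$$2I(\omega;m)\le2I(\omega;m\mid S_0)\le\theta[\![\xi-g]\!]^2 .\qquad∎$$

**Lemma 3.** *Assume (H1), (H2) and (H4). Put $\gamma=k-\mu$ and $\gamma_0=\min(\gamma,\beta)$. Keep $m$ fixed in (3) and shift $\omega$ by $\int_0^\cdot h$. The resulting changes $\delta y,\delta z$ satisfy*

$$|\delta y_t|^2+|\delta z_t|^2\le\frac{\sigma^2\|h\|^2}{2\gamma},\qquad
\|\delta y\|\le\frac{\sigma\|h\|}{\gamma},\qquad
|\delta y_t|\le\sigma\int_0^te^{-\gamma_0(t-s)}|h_s|\,ds .$$

*Proof.* The terms in $\alpha$ cancel, so

$$\tfrac12\tfrac{d}{dt}\big(|\delta y|^2+|\delta z|^2\big)\le-\gamma|\delta y|^2-\beta|\delta z|^2+\sigma|\delta y||h| .$$

The right side is at most $\sigma^2|h|^2/(4\gamma)$, which gives the first bound. Integration gives $\gamma\|\delta y\|^2\le\sigma\|\delta y\|\|h\|$, and hence the second. The third is Gronwall's lemma for $(|\delta y|^2+|\delta z|^2)^{1/2}$. ∎

### Proof of the general analytical result

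**Truncation.** In case (a), let $\Pi$ be the identity and $\ell=\sup|f'|$. In case (b), let $\Pi$ be the Euclidean projection onto the convex set $\{y\in\mathcal V:\|y\|_4\le M'\}$, and let $\ell=c(1+(M+M')^2)$. In both cases $\|f'(m+y)\|_2\le\ell$ on the range of $\Pi$, for $m\in\bar J$.

Define

$$G_t(m,\omega)=\mathbf 1_{t<\tau}\,\varepsilon(m_t,\Pi y_t)/\sigma_n,$$

where $\tau$ is read from the path $m$. For fixed $m$ we have $|\delta G_t|\le\ell|\delta y_t|/\sigma$. By Lemma 3, $G_t(m,\cdot)$ is $\kappa_0$-Lipschitz, with $\kappa_0^2=\ell^2/(2\gamma)$.

In case (a), $G=\xi$. In case (b), the Cauchy–Schwarz inequality and Lemma 1 give

$$\mathbb E|\xi_t-G_t|^2\le Cn\,\mathbb P(\|y_t\|_4>M')^{1/2}.\tag{7}$$

Thus $\mathbb E|\xi_t-G_t|^2\le\eta^2$ for a constant $\eta$, with $\eta=0$ in case (a).

For $s\le t$, let $G_{s,t}$ be the average of $G_t$ over fresh Brownian increments after time $s$, with the paths $m$ and $\omega_{[0,s]}$ held fixed. In particular, $\bar G_t=G_{0,t}$ is a causal functional of $m$ alone.

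**Recent noise.** Fix $s$ and put $D(t)=\mathbb E|G_t-G_{s,t}|^2$. Let $i(t)$ be the mutual information between the increments of $\omega$ on $[s,t]$ and

$$\zeta=(S,W_{[0,s]},m_{[0,t]}).$$

These increments are independent of $(S,W_{[0,s]})$. Condition on that pair and repeat the first argument of Lemma 2 on $[s,t]$. Using $G_{s,t'}$ as an estimator of $\xi_{t'}$ gives

$$2i(t)\le\int_s^t\mathbb E|\xi_{t'}-G_{s,t'}|^2dt'\le2\int_s^t\big(\eta^2+D(t')\big)dt' .$$

For fixed $\zeta$, the difference $G_t-G_{s,t}$ is a $\kappa_0$-Lipschitz function of the increments, centred under Wiener measure. Hence (F2) and (5) give

$$\sqrt{D(t)}\le\kappa_0+\kappa_0\sqrt{2i(t)} .$$

Since also $2i(t)\le[\![\xi]\!]^2$, the function $D$ is bounded. Combining the two displays,

$$D(t)\le2\kappa_0^2+4\kappa_0^2\int_s^t\big(\eta^2+D(t')\big)dt',$$

and Gronwall's lemma yields

$$\eta^2+D(t)\le(\eta^2+2\kappa_0^2)\,e^{4\kappa_0^2(t-s)} .\tag{8}$$

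**Old noise.** Let $t_0\ge0$ be the smallest number with $\ell e^{-\gamma_0t_0}/\gamma_0\le\frac12$. Put $s(t)=\max(t-t_0,0)$ and

$$\Phi_t=G_{s(t),t}-\bar G_t .$$

For fixed $m$, a shift of $\omega$ affects $\Phi_t$ only through its part before $s(t)$. The third bound of Lemma 3 therefore gives

$$|\delta\Phi_t|\le\ell\int_0^{s(t)}e^{-\gamma_0(t-s)}|h_s|\,ds .$$

By Young's convolution inequality, $\|\Phi\|$ is $\frac12$-Lipschitz. Each $\Phi_t$ is also $\kappa_0$-Lipschitz and centred under Wiener measure. Using (F2), and (5) with $\zeta=(S,m)$, we get

$$[\![\Phi]\!]\le\kappa_0\sqrt T+\tfrac12\sqrt{2R}.\tag{9}$$

**Conclusion.** Let $C_0=(\eta^2+2\kappa_0^2)e^{4\kappa_0^2t_0}$, and decompose

$$\xi_t-\bar G_t=(\xi_t-G_t)+(G_t-G_{s(t),t})+\Phi_t .$$

Lemma 2 and (7)–(9) give

$$\sqrt{2R}\le[\![\xi-\bar G]\!]\le3\sqrt{C_0T}+\tfrac12\sqrt{2R}.$$

Since $R$ is finite, $\Delta\le R\le18C_0T$.

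In case (a), $C_0=(\ell^2/\gamma)e^{2\ell^2t_0/\gamma}$. This does not involve $\sigma$, and $t_0$ is constant once $\gamma\ge\beta$. Theorem 1 follows. ∎

### Networks below the threshold

To prove Theorem 2, we hold the mean at a potential where many transverse modes are unstable. Their amplitudes then enter the mean equation well above the noise level, and we choose a stimulus with which they can be confused.

**Holding the mean.** Fix a network, a time $T$ and a point $v_*\in J$. Let $y^*$ solve (3) with $m\equiv v_*$, and put

$$\varepsilon^*_t=\varepsilon(v_*,y^*_t),\qquad Y^*=\int_0^\cdot\varepsilon^*+\sigma_n\bar W .$$

**Lemma 4.** *There is a family of experiments of the kind described in Theorem 2, indexed by a gain $\nu$, such that, as $\nu\to\infty$, we have $y\to y^*$ uniformly in probability and*

$$\liminf\Delta\ge I(\omega;Y^*)-\tfrac12 .$$

*Proof.* Choose a finite-rank orthogonal projection $\mathcal P$ of $L^2(0,T)$ with $[\![\varepsilon^*-\mathcal P\varepsilon^*]\!]^2\le\sigma_n^2/2$. Let $S_0$ be a centred Gaussian element of its range, with covariance $a^2\mathcal P$ and $a^2>2[\![\varepsilon^*]\!]^2$. Take $m_0=v_*$, $\sigma_0=0$ and

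$$u=S_0(t)-f(m)+\alpha\langle w\rangle-\nu(m-v_*).$$

Write $\varepsilon_t=\varepsilon(m_t,y_t)$ and $Y^\nu=\int_0^\cdot(S_0+\varepsilon)+\sigma_n\bar W$. By (4),

$$m_t-v_*=\int_0^te^{-\nu(t-s)}dY^\nu_s\qquad(t\le\tau).$$

The moments of $\varepsilon$ are bounded uniformly in $\nu$. The drift contributes at most $\|S_0+\varepsilon\|/\sqrt{2\nu}$ to this integral, and the Brownian contribution tends uniformly to zero. Hence $m\to v_*$ uniformly in probability, and $\mathbb P(\tau=T)\to1$. Continuity of (3) gives $y\to y^*$. Uniform integrability then gives $[\![\varepsilon-\varepsilon^*]\!]\to0$.

The path $Y^\nu-\int_0^\cdot S_0$, stopped at $\tau$, is a function of $(S,m)$. It converges in probability to $Y^*$. By lower semicontinuity of mutual information,

$$\liminf R\ge I(\omega;Y^*).$$

It remains to bound $I(\omega;m)$. Write $Y^\nu=\int_0^\cdot S'+\sigma_nW'$, where

$$S'=S_0+\mathcal P\varepsilon^*,\qquad W'=\bar W+\sigma_n^{-1}\int_0^\cdot(\varepsilon-\mathcal P\varepsilon^*).$$

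Given $\omega$, the function $\mathcal P\varepsilon^*$ is deterministic. We bound the entropy of the conditional law of $(S',W')$ relative to the law of $(S_0,\bar W)$ by the chain rule, using the Gaussian shift formula for $S'$ and (F1) for $W'$. The reference law does not depend on $\omega$, and $m$ is a function of $Y^\nu$. Averaging over $\omega$ therefore gives

$$I(\omega;m)\le\frac{[\![\varepsilon^*]\!]^2}{2a^2}+\frac{[\![\varepsilon-\mathcal P\varepsilon^*]\!]^2}{2\sigma_n^2}\le\frac12+o(1).$$

Lemma 2 completes the proof. ∎

**Unstable modes.** There is a point $v_*\in J$ with $f'(v_*)>k+\beta_*$ and $f''(v_*)\neq0$. In case (b), take a small nonzero $v_*$. In case (a), suppose that $f''$ vanished on the nonempty open set $\{f'>k+\beta_*\}$. Then $f'$ would be constant on each component. No component could have a finite endpoint, and $f$ would be affine.

A Laplacian mode with eigenvalue $\lambda$ has the linearization

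$$\mathbf A_\lambda=\begin{pmatrix}x&-\alpha\\ \alpha&-\beta\end{pmatrix},\qquad x=f'(v_*)-\lambda .$$

The Laplace transform of $(e^{t\mathbf A_\lambda})_{11}$ is $(p+\beta)/\big((p-x)(p+\beta)+\alpha^2\big)$. Take $x$ slightly above $\beta_*$, so that $\lambda>k$. There are three cases.

- If $\alpha=0$, the only pole is $p=x>0$.
- If $0<\alpha\le\beta$, there is one negative pole and one positive pole. The positive pole satisfies $x=p+\alpha^2/(p+\beta)$ and increases strictly with $x$.
- If $\alpha>\beta$, the poles are non-real and conjugate, with real part $(x-\beta)/2>0$.

Thus, for $\lambda$ in an open interval above $k$, the entry $(e^{t\mathbf A_\lambda})_{11}$ equals $\operatorname{Re}(b_\lambda e^{p_\lambda t})$ plus, possibly, a decaying exponential. Here $b_\lambda\ne0$, and the rate $\operatorname{Re}p_\lambda$ is positive, continuous and strictly decreasing in $\lambda$. Fix $\lambda_0$ in this interval and call its rate $r$.

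**The network.** Fix an integer $q\ge1$. We use $q+1$ clusters of size $N$, so that $n=(q+1)N$, and we let $N\to\infty$. Constants may depend on $q$ but not on $N$. Set

$$T=\frac{\log n}{3r}.$$

Let $Q_N$ be the $N\times N$ matrix with all entries $1/N$. Let $L_{\rm path}$ be the Laplacian of the path on $q+1$ vertices, whose eigenvalues are simple. Define

$$L=\big(\lambda_0(I-Q_{q+1})+\delta L_{\rm path}\big)\otimes Q_N+\lambda_\infty\,I\otimes(I-Q_N).$$

For large $\lambda_\infty$, this is the Laplacian of a symmetric network satisfying (H1). On $\mathcal V$ it has $q$ distinct eigenvalues $\lambda_1,\dots,\lambda_q>\lambda_0$, with eigenvectors $\phi_j$ that are constant on clusters. We normalize these by $\langle\phi_j^2\rangle=1$. The remaining eigenvalues equal $\lambda_\infty$.

Write $p_j$ and $b_j$ for the pole and coefficient at $\lambda_j$. Choose $\delta>0$ so small that the distinct rates $r_j=\operatorname{Re}p_j$ lie in $[0.9r,r]$.

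The solution of (3) linearized at $v_*$ is $y^\circ=\sum_{j\le q}a_j\phi_j+y^\infty$, where $y^\infty$ lies in the eigenspace of $\lambda_\infty$. In terms of the independent Brownian motions $B_j=\phi_j\cdot\omega/\sqrt n$,

$$a_j(t)=\sigma_n\big(\operatorname{Re}(g_je^{p_jt})+e_j(t)\big),\qquad g_j=b_j\int_0^\infty e^{-p_js}dB_j(s).$$

We have extended $\omega$ beyond $T$, which does not change $I(\omega;Y^*)$. The remainder $e_j$ is the stationary process $-\operatorname{Re}\big(b_j\int_t^\infty e^{p_j(t-s)}dB_j(s)\big)$ plus, possibly, a stable Ornstein–Uhlenbeck process. Its supremum over a unit interval has bounded second moment. Hence $\mathbb E\sup_{t\le T}e_j(t)^2\le CT$.

At fixed $n$, $y^\infty$ tends uniformly to zero in probability as $\lambda_\infty\to\infty$. Indeed, each of its modes is an Ornstein–Uhlenbeck process of rate $\lambda_\infty-f'(v_*)$ plus a recovery term. That term is at most $\alpha^2/(\beta(\lambda_\infty-f'(v_*)))$ times the supremum of the mode. We may therefore choose $\lambda_\infty=\lambda_\infty(n)>f'(v_*)$ so that $\sup_{t\le T}\|y^\infty_t\|_\infty\le n^{-1/2}$ with probability at least $1-1/n$.

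**The nonlinear correction.** The following estimates hold on an event whose probability tends to one. Put $\chi_t=n^{-1/2}e^{rt}\log n$. Then $\|y^\circ_t\|_\infty\le\chi_t$ on $[0,T]$.

The spectral projections of $L$ are bounded on $\ell^\infty$ uniformly in $N$, and $e^{t\mathbf A_{\lambda_\infty}}$ is a contraction of $\mathbb R^2$. So the linearized flow on $\mathcal V\times\mathcal V$ has $\ell^\infty$ norm at most $Ce^{rt}$. As long as $\|y^*_s\|_\infty\le2\chi_s$, variation of constants gives

$$\|y^*_t-y^\circ_t\|_\infty\le C\int_0^te^{r(t-s)}\chi_s^2\,ds\le C\chi_t^2 .$$

Since $\chi_T=n^{-1/6}\log n\to0$, a continuity argument extends this bound to all of $[0,T]$. Taylor's formula and $\langle y^*\rangle=0$ now give, uniformly on $[0,T]$,

$$\varepsilon^*_t=\tfrac12f''(v_*)\,\sigma_n^2\sum_{j\le q}\big(\operatorname{Re}(g_je^{p_jt})\big)^2+O(n^{-1/2}\log^3n).\tag{10}$$

**Reading the amplitudes.** If $p_j$ is real, the $j$th square in (10) is $|g_j|^2e^{2r_jt}$. Otherwise it is

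$$\tfrac12|g_j|^2e^{2r_jt}+\tfrac12\operatorname{Re}(g_j^2e^{2p_jt}).$$

All the exponents that occur are distinct, so the exponentials are linearly independent. Choose a smooth real function $\psi_j$ on $[-1,0]$, independent of $n$, whose integral against $e^{2r_jt}$ is $1$ and whose integrals against the other exponentials vanish. With probability tending to one,

$$\int_{T-1}^T\psi_j(t-T)\,dY^*_t=c_j\,n^{-1}e^{2r_jT}|g_j|^2+O(n^{-1/2}\log^3n),$$

where $c_j\neq0$ is a constant. Since $n^{-1}e^{2r_jT}\ge n^{-0.4}$, we obtain from $Y^*$ estimates of all $q$ numbers $|g_j|^2$ with errors $O(n^{-0.1}\log^3n)$.

Let $\mathcal E$ be the event that all these errors are at most $n^{-1/12}$. Under the joint law of $(\omega,Y^*)$, its probability tends to one. The $|g_j|^2$ are independent, nonzero, nonnegative Gaussian quadratic forms, whose laws do not depend on $n$. Each falls in a given interval of length $l$ with probability at most $C\sqrt l$. Under the product of the laws of $\omega$ and $Y^*$, the event $\mathcal E$ therefore has probability at most $Cn^{-q/24}$.

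Data processing for the indicator of $\mathcal E$ yields

$$I(\omega;Y^*)\ge\mathbb P(\mathcal E)\log\frac{n^{q/24}}{C}-\log2=(1-o(1))\,\frac{qr}{8}\,T .$$

The rate $r$ does not depend on $q$. Choose $q>8\Lambda/r$, then $N$ large, and finally $\nu$ large in Lemma 4. This gives $\Delta>\Lambda T$. The last assertion of Theorem 2 follows from $\|y_t^*\|_\infty\le2\chi_T$ and $y\to y^*$. ∎

### The loss at strong coupling

We now prove Theorem 3. Constants depend only on $f,\alpha,\beta,\sigma$ and $J$. Let $\tilde\omega$ be a Brownian motion in $\mathcal V$ independent of $(S,W)$.

For large $k$, Lemma 1 bounds the probability in (7) by both $Cn^{-4}$ and $Ck^{-12}$, and hence by $Cn^{-2}k^{-6}$. We may thus take $\eta=Ck^{-3/2}$. The same bound holds when $\omega$ is replaced by $\tilde\omega$ and $m$ is kept.

**Reduction to a variance.** Put

$$V=[\![G(m,\tilde\omega)-\bar G]\!]^2,\qquad Q=[\![\xi-\bar G]\!],\qquad \kappa=\ell/\gamma,$$

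and take $k$ so large that $\kappa\le\frac12$. By Lemma 3, the function $\|G(m,\cdot)-g\|$ is $\kappa$-Lipschitz for any fixed $m$ and $g$. Apply (5) with $\zeta=(S,m)$. The choice $g=\bar G$ gives

$$\sqrt{2R}\le Q\le\eta\sqrt T+\sqrt V+\kappa\sqrt{2R}.$$

The choice $g=\hat\xi$ gives

$$\sqrt{2R}\ge[\![G(m,\tilde\omega)-\hat\xi]\!]-\kappa\sqrt{2R}-\eta\sqrt T .$$

The first term on the right is at least $\sqrt V$, because $\bar G$ is the conditional mean of $G(m,\tilde\omega)$ given $(S,m)$. Therefore

$$\frac{\sqrt V-\eta\sqrt T}{1+\kappa}\le\sqrt{2R}\le Q\le\frac{\sqrt V+\eta\sqrt T}{1-\kappa}.\tag{11}$$

**Computing the variance.** Fix the path $m$, and drive $y$ and $Z$ by $\tilde\omega$. Consider the remainder

$$F=\varepsilon(m_t,y_t)-\tfrac12f''(m_t)\langle Z_t^2\rangle .$$

Let $\partial$ denote differentiation along a shift with $\|h\|=1$. Lemma 3 gives $\|\partial y_s\|_2+\|\partial z_s\|_2\le C\sigma_nk^{-1/2}$ for all $s$. Since $\langle\partial y_t\rangle=0$,

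$$\partial F=\big\langle\big(f'(m_t+y_t)-f'(m_t)-f''(m_t)Z_t\big)\,\partial y_t\big\rangle+f''(m_t)\big\langle Z_t\,(\partial y_t-\partial Z_t)\big\rangle .$$

In both cases of (H2), $f'''$ and $f''(m_t)$ are bounded. The first term is therefore at most

$$C\sigma_nk^{-1/2}\big(\|y_t\|_4^2+\|y_t-Z_t\|_2\big)$$

in absolute value. For the second, use

$$\partial y_t-\partial Z_t=\int_0^te^{-(t-s)L}P\big(f'(m_s+y_s)\,\partial y_s-\alpha\,\partial z_s\big)ds .$$

Hölder's inequality and (6) with $p=4/3$ bound that term by

$$C\sigma_nk^{-1/2}\,\|Z_t\|_4\int_0^te^{-k(t-s)/2}\big(1+\|y_s\|_8^2\big)ds .$$

Both bounds are uniform in $h$. Lemma 1 and (F2) give

$$\operatorname{Var}(F/\sigma_n)\le Ck^{-3}.\tag{12}$$

The vector $Z_t$ is a centred Gaussian with covariance $\sigma^2\Gamma_t$, where $\Gamma_t=\int_0^te^{-sL}Pe^{-sL^T}ds$. Hence

$$\operatorname{Var}\Big(\frac{f''(m_t)\langle Z_t^2\rangle}{2\sigma_n}\Big)=\frac{\sigma^2\operatorname{tr}\Gamma_t^2}{2n}f''(m_t)^2 .$$

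Define

$$A'=\frac{\sigma^2}{4n}\,\mathbb E\int_0^\tau\operatorname{tr}\Gamma_t^2\;f''(m_t)^2dt .$$

By (12), the truncation bound and Minkowski's inequality,

$$\big|\sqrt V-\sqrt{2A'}\big|\le C\sqrt T\,k^{-3/2}.$$

The operator norm of $\Gamma_t$ is at most $1/(2k)$, so $A'\le CTk^{-2}$. As $\kappa=O(1/k)$, (11) shows that both $R$ and $Q^2/2$ equal $A'+O(Tk^{-5/2})$.

The operator norm of $\Gamma-\Gamma_t$ is at most $e^{-2kt}/(2k)$, so $|A-A'|\le Ck^{-3}$. For $T\ge1$ this proves the estimate for $R$. Finally, Lemma 2 gives

$$R-\theta Q^2/2\le\Delta\le R,$$

which proves the estimates for $\Delta$. ∎
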